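# A short proof of consistency for the weighted regression estimator with NOD errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong consistency theorem and the $O(n^{-1/4})$ rate of Yang, Wang, Wang and Hu (2012) for fixed design regression with negatively orthant dependent (NOD) errors. Both follow from one estimate, with no recentering, Bernstein-type inequality or Kronecker's lemma. We keep their conditions on the weights and the regression function. On the errors we assume what their proofs use: a single mean zero NOD sequence, with bounded second moments for consistency and bounded fourth moments for the rate. The printed statements allow triangular arrays with only second moments, and we show that they are false in that generality. For such arrays we prove the two conclusions under bounded third and sixth moments, respectively. None of these four moment orders can be lowered. We also prove their mean convergence results, with one misprinted weight condition corrected, using only variance bounds.

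**AMS Mathematical Subject Classification:** 62G05; 62G08.

**Keywords:** NOD sequence, strong consistency, convergence rate, mean convergence

## 1 Introduction

Let $g$ be an unknown real function on a set $A\subset\mathbb R^q$, observed at nonrandom points $x_{ni}\in A$ through

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n. \tag{1.1}$$

Throughout, the error vector $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as the first $n$ terms of a sequence $\{\varepsilon_i\}$. Given nonrandom weights $W_{ni}(x)$, one estimates $g(x)$ by

$$g_n(x)=\sum_{i=1}^n W_{ni}(x)Y_{ni}.$$

This estimator goes back to Georgiev [1,2]. Roussas [3] and Fan [4] studied it under mixing and mixingale conditions, and Liang and Jing [5] under negative association. Yang et al. [6] treated NOD errors. Shi et al. [7] extended the mean convergence results of [6], for orders $p\le2$, to pairwise negatively quadrant dependent (NQD) errors. For widely dependent errors, Shen [8] obtained strong consistency by truncation and a Bernstein-type inequality; see also Zhu et al. [9]. Complete consistency under other dependence conditions is studied in [10,11], and Bernstein-type inequalities for NOD variables are developed further in [12].

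The two notions of dependence that we need come from Lehmann [13] and Joag-Dev and Proschan [14].

**Definition 1.1** *Random variables $X_1,\dots,X_n$ are NOD if, for all real $s_1,\dots,s_n$,*

$$P\Big(\bigcap_i\{X_i>s_i\}\Big)\le\prod_iP(X_i>s_i),\qquad P\Big(\bigcap_i\{X_i\le s_i\}\Big)\le\prod_iP(X_i\le s_i).$$

*A sequence is NOD if each of its finite subfamilies is NOD. It is pairwise NQD if each pair of distinct terms is NOD.*

Taking limits in the $s_i$ shows that both properties are preserved when all the variables change sign.

Our main purpose is to simplify the proof of the almost sure results [6, Theorems 2.3 and 2.4]. In [6], the $i$th error is cut into three pieces at the levels $\pm i^{1/2}$, and each piece is recentered. The middle piece is handled by a Bernstein-type inequality. Each outer piece needs Kronecker's lemma and a separate estimate of its mean. The argument is then repeated at the levels $\pm i^{1/4}$ to get the rate.

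We instead rescale the summands and apply to each of them the inequality

$$y\le\min(y,1)+|y|^p.$$

The sum of the first terms has a small exponential moment without being recentered. The sum of the second terms is controlled, for all $n$ at once, by one integrable random variable. The choice $p=2$ gives consistency, and $p=4$ gives the rate. As in the proofs in [6], this uses $\varepsilon_{ni}=\varepsilon_i$ and bounded $p$th moments. Remark 2.1 and Example 2.1 explain why the printed statements need these corrections, and Theorem 2.4 covers general arrays under higher moments.

The ingredients are classical. One-sided truncation comes from the proofs of Fuk–Nagaev inequalities [15]; see [16,17] for its use under negative association. The elementary exponential bound is the one behind Bennett's inequality [18]. Controlling large summands by an empirical sum of powers is the idea of self-normalized inequalities [19–21]. Our contribution is to combine these so that most of the original argument becomes unnecessary.

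We write $L_n=1+\log n$ and $y^\pm=\max(\pm y,0)$, and $I(B)$ is the indicator of $B$. The letter $C$ denotes constants independent of $n$. Unmarked sums, products and maxima run over $1\le i\le n$. Section 2 states the results, Section 3 proves two elementary lemmas, and Section 4 proves the theorems.

## 2 The main results

We use the weight conditions of [6]. For mean convergence at a point $x\in A$ they are:

- $(H_1)$ $\sum W_{ni}(x)\to1$;
- $(H_2)$ $\sum|W_{ni}(x)|\le C$;
- $(H_3)$ $\sum W_{ni}^2(x)\to0$;
- $(H_4)$ $\sum|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

**Theorem 2.1** *Let $p>0$, and let $\{\varepsilon_i\}$ be pairwise NQD with mean zero and $\sup_iE|\varepsilon_i|^{\max(p,2)}<\infty$. If $g$ is continuous at $x$ and $(H_1)$–$(H_4)$ hold, then $E|g_n(x)-g(x)|^p\to0$.*

The uniform conditions are:

- $(H_1')$ $\sup_{x\in A}|\sum W_{ni}(x)-1|\to0$;
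- $(H_2')$ $\sup_{x\in A}\sum|W_{ni}(x)|\le C$;
- $(H_3')$ $\sup_{x\in A}\sum W_{ni}^2(x)\to0$;
- $(H_4')$ $\sup_{x\in A}\sum|W_{ni}(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

**Theorem 2.2** *Let $p$ and $\{\varepsilon_i\}$ be as in Theorem 2.1. If $A$ is compact, $g$ is continuous on $A$, and $(H_1')$–$(H_4')$ hold, then $\sup_{x\in A}E|g_n(x)-g(x)|^p\to0$.*

For almost sure convergence at $x\in A$ the conditions are:

- $(H_5)$ $\sum W_{ni}(x)-1=O(n^{-1/4})$;
- $(H_6)$ $\sum|W_{ni}(x)|\le C$ and $\max|W_{ni}(x)|=O(n^{-1/2}\log^{-3/2}n)$;
- $(H_7)$ $\sum|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>an^{-1/4})=O(n^{-1/4})$ for some $a>0$.

**Theorem 2.3** *Let $2\le p\le4$. Assume $(H_5)$–$(H_7)$, and let $g$ be Lipschitz near $x$. Let $\varepsilon_{ni}=\varepsilon_i$, where $\{\varepsilon_i\}$ is NOD with mean zero and $\sup_iE|\varepsilon_i|^p<\infty$. Then*

$$g_n(x)-g(x)=O\big(n^{1/p-1/2}\log^{-1/4}n+n^{-1/4}\big)\quad a.s. \tag{2.1}$$

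*In particular, $g_n(x)\to g(x)$ a.s. when $p=2$, and $g_n(x)-g(x)=O(n^{-1/4})$ a.s. when $p=4$.*

**Theorem 2.4** *Let $p$, $g$ and the weights be as in Theorem 2.3. Let $\{\varepsilon_i\}$ be NOD with mean zero and $\sup_iE|\varepsilon_i|^{3p/2}<\infty$. Then (2.1) holds for every array in model (1.1), whatever the dependence between its rows.*

**Remark 2.1** Our hypotheses correct those printed in [6] in three places.

(i) The proofs of [6, Theorems 2.3 and 2.4] apply Kronecker's lemma to a series in $i$ built from the $\varepsilon_{ni}$ (see the lines after (4.9) there). This presupposes that the errors do not change with $n$. Equality of the row distributions is not enough, by Example 2.1(b).

(ii) The statement of [6, Theorem 2.4] has a second moment, evidently a misprint, since its proof uses a fourth. A second moment is not enough, by Example 2.1(a).

(iii) In [6], $(H_2')$ is misprinted with the modulus outside the sum, which is too weak. To see this, take $A=[0,1]$, $x_{ni}=i/n$ and zero errors. For large $n$, give the $k=2\lceil\sqrt n\rceil$ design points nearest to $x$ the weights $k^{-1}\pm k^{-3/4}$, half with each sign, and give the other points weight zero. The printed conditions hold, but $\sum|W_{ni}(0)|=k^{1/4}\to\infty$. By the uniform boundedness principle, $g_n(0)$ is unbounded for some continuous $g$.

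**Example 2.1** Nearest neighbor weights show that the orders $p$ and $3p/2$ in Theorems 2.3 and 2.4 cannot be lowered. Take $A=[0,1]$, $g=0$, $x_{ni}=i/n$, $x=1$, and

$$k_n=\min\{n,\lceil n^{1/2}L_n^{3/2}\rceil\},\qquad W_{ni}(1)=k_n^{-1}I(i>n-k_n).$$

Then $(H_5)$–$(H_7)$ hold. Let the $\varepsilon_i$ be independent and symmetric, with $P(|\varepsilon_i|>u)=u^{-\alpha}$ for $u\ge1$, where $\alpha>1$. They are NOD, have mean zero, and have all moments of order less than $\alpha$. Fix $p\in[2,4]$, and put $u_n=k_nn^{1/p-1/2}L_n=n^{1/p+o(1)}$ and

$$B_n=\Big\{\Big|\sum_{n-k_n<i\le n}\varepsilon_{ni}\Big|>u_n\Big\}=\big\{|g_n(1)-g(1)|>n^{1/p-1/2}L_n\big\}.$$

In each of the following cases, the second Borel–Cantelli lemma shows that almost surely $B_n$ occurs infinitely often. Hence (2.1) fails.

(a) *Let $\varepsilon_{ni}=\varepsilon_i$ and $\alpha<p$.* Let $\sigma_n$ be the sign of $\sum_{n-k_n<i<n}\varepsilon_i$, with $\sigma_n=1$ if this sum is zero. The event $\{\sigma_n\varepsilon_n>u_n\}$ is contained in $B_n$. Its conditional probability given $\varepsilon_1,\dots,\varepsilon_{n-1}$ is the constant $u_n^{-\alpha}/2$. These events are therefore independent, and their probabilities have infinite sum.

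(b) *Let the rows be independent and $\alpha<3p/2$.* Condition on the moduli of the $k_n$ summands. With probability at least $1/2$, the summand of largest modulus and the sum of the others have a nonnegative product. Thus

$$P(B_n)\ge\tfrac12\big(1-(1-u_n^{-\alpha})^{k_n}\big)\ge\tfrac14\min(1,k_nu_n^{-\alpha}).$$

Since $k_nu_n^{-\alpha}=n^{1/2-\alpha/p+o(1)}$, the probabilities of the independent events $B_n$ have infinite sum.

Case (b) with $p=2$, $\alpha=5/2$ contradicts the literal statement of [6, Theorem 2.3]. Case (a) with $p=4$, $\alpha=3$ contradicts that of [6, Theorem 2.4].

## 3 Some lemmas

Both lemmas are standard [13,22], and we include their proofs. Theorem 2.3 needs only the first.

**Lemma 3.1** *If $X_1,\dots,X_n$ are NOD and $f_1,\dots,f_n$ are nonnegative, continuous and nondecreasing, then $E\prod f_i(X_i)\le\prod Ef_i(X_i)$.*

**Proof.** Each event $\{f_i(X_i)>s_i\}$ has the form $\{X_i>c_i\}$ with $c_i\in[-\infty,\infty]$. Hence

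$$P\big(f_i(X_i)>s_i\text{ for all }i\big)\le\prod P\big(f_i(X_i)>s_i\big).$$

Integrate over $(s_1,\dots,s_n)\in(0,\infty)^n$ and use Tonelli's theorem. ∎

**Lemma 3.2** *If $X_1,\dots,X_n$ are pairwise NQD and the $f_i$ are continuous and nondecreasing with $Ef_i(X_i)^2<\infty$, then $\operatorname{Var}\big(\sum f_i(X_i)\big)\le\sum Ef_i(X_i)^2$.*

**Proof.** For $i\ne j$, apply Lemma 3.1 to $(f_i+K)^+$ and $(f_j+K)^+$. It shows that $\max(f_i(X_i),-K)$ and $\max(f_j(X_j),-K)$ have nonpositive covariance. Let $K\to\infty$ and expand the variance. ∎

## 4 Proofs of the main results

The error $g_n(x)-g(x)$ is the sum of the bias $Eg_n(x)-g(x)$ and the random term $\sum W_{ni}(x)\varepsilon_{ni}$. Put

$$\omega_x(\delta)=\sup\{|g(y)-g(x)|:y\in A,\ \|y-x\|\le\delta\}.$$

As in [6], the triangle inequality gives

$$
\begin{aligned}
|Eg_n(x)-g(x)|\le{}&|g(x)|\,\Big|\sum W_{ni}(x)-1\Big|+\omega_x(\delta)\sum|W_{ni}(x)|\\
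&+\sum|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>\delta).
\end{aligned}\tag{4.1}
$$

For the random term, we treat $W_{ni}^+(x)$ and $W_{ni}^-(x)$ separately and divide the weights and errors by constants. It is then enough to consider

$$S_n=\sum w_{ni}\varepsilon_{ni},\qquad w_{ni}\ge0,\qquad\sum w_{ni}\le1,$$

with the assumed moments of the errors at most $1$. Under $(H_6)$ we may also assume $\max w_{ni}\le n^{-1/2}L_n^{-3/2}$ for all $n$. Since $\{-\varepsilon_i\}$ satisfies the same hypotheses as $\{\varepsilon_i\}$, it suffices to bound $S_n$ from above.

**Proof of Theorem 2.1:** Letting $n\to\infty$ and then $\delta\to0$ in (4.1) shows that the bias tends to zero. By Jensen's inequality, we may assume $p\ge2$.

Put $U_n=\sum w_{ni}(\varepsilon_{ni}^+)^{p/2}$. Then $EU_n\le1$, and $(S_n^+)^{p/2}\le U_n$ by convexity. If $S_n>2$, then $U_n>2$, so $U_n\le2(U_n-EU_n)$. Hence in all cases

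$$(S_n^+)^p\le2^{p-2}S_n^2+4(U_n-EU_n)^2.$$

By Lemma 3.2, both $ES_n^2$ and $\operatorname{Var}U_n$ are at most $\sum w_{ni}^2$. Returning to the original weights, we obtain

$$E|g_n(x)-Eg_n(x)|^p\le C\sum W_{ni}^2(x), \tag{4.2}$$

where $C$ depends only on $p$, the moment bound and the constant in $(H_2)$. Now apply $(H_3)$. ∎

**Proof of Theorem 2.2:** Again we may assume $p\ge2$. The function $g$ is bounded, and $\sup_{x\in A}\omega_x(\delta)\to0$ as $\delta\to0$. Take the supremum over $x$ in (4.1) and (4.2), and let $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 2.3:** By (4.1) with $\delta=an^{-1/4}$, the bias is $O(n^{-1/4})$. Set $t_n=n^{1/2-1/p}L_n^{5/4}$ and $b_{ni}=t_nw_{ni}$. Since $p\le4$,

$$\max b_{ni}\le n^{-1/p}L_n^{-1/4},\qquad\sum b_{ni}^2\le t_n\max b_{ni}\le L_n. \tag{4.3}$$

Write

$$t_nS_n=\sum\min(b_{ni}\varepsilon_{ni},1)+\sum(b_{ni}\varepsilon_{ni}-1)^+=:T_n+R_n.$$

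For every real $y$ we have $e^{\min(y,1)}\le1+y+y^2$. This is clear for $y>1$, and for $y\le1$ it follows from $e^y-1-y=y^2\int_0^1(1-s)e^{sy}\,ds\le(e-2)y^2$. Since $E\varepsilon_{ni}=0$ and $E\varepsilon_{ni}^2\le1$, Lemma 3.1 gives

$$Ee^{T_n}\le\prod(1+b_{ni}^2)\le e^{L_n}.$$

Thus $P(T_n>3L_n)\le e^{-2L_n}\le n^{-2}$, and by the Borel–Cantelli lemma,

$$T_n\le3L_n\quad\text{for all large }n,\quad a.s. \tag{4.4}$$

The random variable $Z=\sum_{i=1}^\infty|\varepsilon_i|^p/(iL_i^{3/2})$ has finite mean, so it is finite almost surely. Using $(y-1)^+\le|y|^p$, (4.3), $p\ge2$ and $\varepsilon_{ni}=\varepsilon_i$, we get

$$R_n\le\frac1{nL_n^{1/2}}\sum_{i=1}^n|\varepsilon_i|^p\le ZL_n. \tag{4.5}$$

So almost surely, for all large $n$,

$$S_n\le(3+Z)L_n/t_n=(3+Z)\,n^{1/p-1/2}L_n^{-1/4}.$$

This proves (2.1). ∎

**Proof of Theorem 2.4:** The identity $\varepsilon_{ni}=\varepsilon_i$ was used only in (4.5), so only the bound on $R_n$ has to be replaced. Put $r=3p/2\ge3$. By (4.3),

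$$m_n:=\sum E|b_{ni}\varepsilon_{ni}|^r\le t_n(\max b_{ni})^{r-1}\le n^{-1}L_n^{(6-r)/4}\le n^{-1}L_n^{3/4}\le1.$$

Both $(y-1)^+$ and its square are at most $|y|^r$. Hence $ER_n\le m_n$, and $\operatorname{Var}R_n\le m_n$ by Lemma 3.2. It follows that

$$P(R_n>L_n)\le\frac{m_n+m_n^2}{L_n^2}\le\frac2{nL_n^{5/4}},$$

which is summable. Together with (4.4), this shows that almost surely $S_n\le4L_n/t_n$ for all large $n$, and (2.1) follows. ∎
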